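\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Time-Optimal Control of Two Qudits]{Time-Optimal Control of Two Qudits:\\ Exact Solutions and Two-Sided Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimal time needed to prepare a pure entangled state from a product state is studied for closed bipartite systems with a fixed coupling, fast local unitary control and no ancillas.
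A closed formula, valid for all targets in all dimensions, is proved for a class of couplings which includes every product coupling $A\otimes B$ between a qutrit and a qudit and every product coupling with a factor of rank one.
This extends the solution of Malvetti and Van Damme for two qutrits with equidistant eigenvalues.
The product couplings for which the formula holds for all targets are characterized by a spectral condition.
For all remaining product couplings the minimal time is determined up to a universal constant factor, in terms of the spectra of $A$ and $B$ and the sum of the singular values of the target.

\bigskip

\noindent\textbf{Keywords.} Bipartite entanglement, time-optimal control, reduced control system, Schmidt decomposition, quantum speed limit, negativity \medskip

\noindent\textbf{MSC Codes.} 81Q93, 81P42, 49L20, 15A18, 15A42
\end{abstract}

\maketitle

\section{Introduction}

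Entanglement between two quantum systems has to be produced by their coupling, which is often much slower than the local controls.
It is therefore natural to treat local unitaries as instantaneous and to ask how long the coupling must act to prepare a given state.
In this model only the singular values $\tau_1\geq\dots\geq\tau_d\geq0$ of the target matter, where $d$ is the smaller of the two dimensions.
We write $T(\tau)$ for the minimal time, starting from a product state and using no ancillas.

For two qubits the problem was solved by D\"ur, Vidal, Cirac, Linden and Popescu~\cite{DVCLP}.
Malvetti~\cite{Mal} showed that in any dimension it is equivalent to a \emph{reduced control system} on the singular values.
Malvetti and Van Damme~\cite[Sec.~4]{MVD} then used the Pontryagin Maximum Principle to compute $T(\tau)$ for two qutrits with a coupling $A\otimes B$ in which both factors have equidistant eigenvalues.
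Under this assumption the reduced controls fill an octahedron, which is no longer true for general spectra.

In this paper we remove the assumption on the eigenvalues for qutrits and pass to arbitrary dimension.
Put $R_m^2=\tau_1^2+\dots+\tau_m^2$, $\tau_{d+1}=0$ and
\begin{equation}\label{eq:closed}
\Theta(\tau)=\sum_{k=1}^{d-1}\sqrt k\,\Big(\arcsin\frac{\sqrt k\,\tau_{k+1}}{R_{k+1}}-\arcsin\frac{\sqrt k\,\tau_{k+2}}{R_{k+1}}\Big).
\end{equation}
To every entangling coupling we attach two rates $0<\omega\leq\kappa$, and we prove that
$$
\Theta(\tau)/\kappa\leq T(\tau)\leq\Theta(\tau)/\omega
$$
for all targets (Theorem~\ref{thm:main}).
When $\kappa=\omega$ this solves the problem exactly, and a maximally entangled state then takes time $\sqrt{d-1}\arccos(1/\sqrt d)/\omega$.
The equality $\kappa=\omega$ holds for $A\otimes B$ as soon as the eigenvalues of \emph{one} factor, apart from a largest and a smallest one, all coincide.
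This is automatic if one of the parties is a qutrit.
It also holds for bilinear Pauli couplings acting on two levels of each qudit, and for the exchange coupling of two qutrits.
For $d=3$ and $\kappa=\omega$ we also find the minimal time from an arbitrary initial state to a maximally entangled one (Proposition~\ref{prop:qutrit}).

Among product couplings the spectral condition cannot be weakened.
If it fails, every target of Schmidt rank at least four can be prepared in time strictly less than $\Theta(\tau)/\omega$ (Theorem~\ref{thm:strict}).
We do not obtain an exact formula in that case.
We do however determine $T(\tau)$ up to a universal constant factor for every entangling product coupling and every target (Theorem~\ref{thm:order}).
Up to this factor the time depends on the target only through $\|\tau\|_1=\sum_j\tau_j$, or equivalently through its negativity.

Earlier results in arbitrary dimension mostly concern rates.
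Childs, Leung and Vidal~\cite{CLV} showed that, with ancillas, a product coupling is characterized by a single number, which is our $\omega$, and they found its maximal rate of entropy production.
Our results describe how the rest of the spectrum enters when there are no ancillas.
Kim et al.~\cite{Kim} bounded the growth of the R\'enyi entropy of order $1/2$, which for product couplings gives $T(\tau)\geq\omega^{-1}\ln\|\tau\|_1$.
The lower bound in Theorem~\ref{thm:order} follows the same quantity, but can be as large as a constant times $\omega^{-1}(\|\tau\|_1-1)$.
States with one large and $d-1$ equal singular values, through which our optimal solutions pass, also occur when the Hamiltonian may be chosen freely under a norm or energy constraint~\cite{Bra,Kri}.

\subsection{Outline}

Section~\ref{sec:systems} recalls the control systems.
Section~\ref{sec:exact} proves the bounds in terms of $\Theta$, gives the exactly solvable cases and lifts the solutions to pulse sequences.
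Section~\ref{sec:product} treats general product couplings.

\section{Control Systems}\label{sec:systems}

\subsection{Full Control System}

Let $d_1,d_2\geq2$ and $d=\min(d_1,d_2)$.
On $\C^{d_1}\otimes\C^{d_2}$ we consider
\begin{equation}\label{eq:B}\tag{\sf B}
\ket{\dot\psi(t)}=-\iu\Big(H_0+\sum_{l=1}^L f_l(t)H_l\Big)\ket{\psi(t)},
\end{equation}
where $H_0$ is the Hermitian \emph{coupling}.
The real controls $f_l$ are locally integrable and not subject to any bound.
The operators $\iu H_1,\dots,\iu H_L$ are local and generate the Lie algebra of the group of local unitaries $U=V\otimes W$.

\subsection{Reduced Control System}

For $z\in\C^d$ write $\ket z=\sum_{j=1}^dz_j\ket{jj}$.
Each local unitary $U$ defines a real skew-symmetric $d\times d$ matrix
$$
(\Omega_U)_{ij}=\Im\bra{ii}U^*H_0U\ket{jj},
$$
denoted $-H_U$ in~\cite{Mal,MVD}.
Let $K$ be the convex hull of these matrices, a compact set.
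The relaxed reduced control system is
\begin{equation}\label{eq:R}\tag{\sf R}
\dot\sigma(t)\in K\sigma(t),\qquad\sigma(t)\in S^{d-1}\subset\R^d.
\end{equation}
Its solutions are the absolutely continuous paths which satisfy the inclusion almost everywhere.

We use the equivalence of the two systems in the following form~\cite[Rmk.~2.9, Thm.~2.10, Prop.~2.12]{Mal}.
For $t>0$, the closure of the set of states which~\eqref{eq:B} reaches at time $t$ from $\ket{\sigma_0}$ consists exactly of the states $U\ket{\sigma(t)}$, where $U$ is a local unitary and $\sigma$ solves~\eqref{eq:R} with $\sigma(0)=\sigma_0$.

The \emph{Weyl chamber} is $\mc W=\{\sigma\in S^{d-1}:\sigma_1\geq\dots\geq\sigma_d\geq0\}$.
For $\sigma,\tau\in\mc W$ let $T(\sigma,\tau)$ be the least time in which~\eqref{eq:R} steers $\sigma$ to a signed permutation of $\tau$.
By the equivalence, this is the infimum of the times in which~\eqref{eq:B} performs the corresponding transfer with arbitrarily small error.
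Product states correspond to $e_1$, and maximally entangled states to $\tau^\star=(1,\dots,1)/\sqrt d$.
We abbreviate $T(\tau)=T(e_1,\tau)$.

The following known fact (cf.~\cite[Sec.~4.2]{MVD}) allows us to prove lower bounds inside $\mc W$.

\begin{lemma}\label{lem:fold}
The set $K$ is invariant under conjugation by signed permutation matrices.
If $\sigma$ solves~\eqref{eq:R}, then so does the path $\sigma^\downarrow$ in $\mc W$ obtained by sorting the absolute values of its entries.
\end{lemma}

\begin{proof}
For a signed permutation $w$ there is a local unitary $U_w$ with $U_w\ket z=\ket{wz}$, and then $\Omega_{UU_w}=w^\top\Omega_Uw$.
Sorting is Lipschitz, so $\sigma^\downarrow$ is absolutely continuous.
The finitely many sets $\{t:\sigma^\downarrow(t)=w\sigma(t)\}$ cover the time interval.
Almost everywhere on such a set we have $\dot\sigma^\downarrow=w\dot\sigma\in wKw^\top\sigma^\downarrow=K\sigma^\downarrow$.
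\end{proof}

\section{Optimal Control of Qudits}\label{sec:exact}

We do not attempt to describe $K$ completely.
In Section~\ref{sec:reduce} we extract two numbers from it, and in Section~\ref{sec:solve} we show that they bound the minimal time from both sides.
The lower bound is a verification argument of Hamilton--Jacobi type, so it applies to all solutions at once.

\subsection{Reducing the problem}\label{sec:reduce}

Let $J_{ij}=e_ie_j^\top-e_je_i^\top$, and define
$$
\omega=\max_{\Omega\in K}\Omega_{21},\qquad
\kappa=\max\{y^\top\Omega x:\ \Omega\in K,\ x,y\in\R^d,\ x_j^2+y_j^2\leq1\text{ for all }j\}.
$$
Taking $x=e_1$ and $y=e_2$ shows that $\omega\leq\kappa$.
If $\omega=0$, then $K=\{0\}$ by Lemma~\ref{lem:fold} and no entanglement can be created.
From now on we assume that the coupling is \emph{entangling}, that is, $\omega>0$.

\begin{lemma}\label{lem:rates}
We have $\omega J_{ij}\in K$ for all $i\neq j$. Moreover
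$$
\omega=\max_U|\bra{22}U^*H_0U\ket{11}|,\qquad
\kappa=\tfrac14\max_{U,z}\big(\bra zU^*H_0U\ket z-\bra{\bar z}U^*H_0U\ket{\bar z}\big),
$$
where $U$ runs over local unitaries and $z\in\C^d$ over vectors with $|z_j|=1$ for all $j$.
\end{lemma}

\begin{proof}
Take $\Omega\in K$ with $\Omega_{21}=\omega$.
The average of its conjugates by the matrices $\diag(1,1,\pm1,\dots,\pm1)$ is $\omega J_{21}$, and permutations give the other $\omega J_{ij}$.
The formula for $\omega$ holds because a local diagonal unitary can give the matrix element any phase.

The matrix with entries $\bra{ii}U^*H_0U\ket{jj}$ equals $S+\iu\Omega_U$ with $S$ real symmetric.
For $z=x+\iu y$ this gives
$\bra zU^*H_0U\ket z=x^\top Sx+y^\top Sy+2y^\top\Omega_Ux$.
Since $\Omega_U$ has zero diagonal, $y^\top\Omega_Ux$ is affine in each pair $(x_j,y_j)$ separately.
Its maximum is therefore attained with all $|z_j|=1$, and the formula for $\kappa$ follows.
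\end{proof}

Now let $H_0=A\otimes B$, where the Hermitian factors have eigenvalues $a_1\geq\dots\geq a_{d_1}$ and $b_1\geq\dots\geq b_{d_2}$.
For $k\leq d/2$ put
\begin{equation}\label{eq:gamma}
\alpha_k=\tfrac12(a_k-a_{d_1+1-k}),\qquad\beta_k=\tfrac12(b_k-b_{d_2+1-k}),\qquad\gamma_k=\alpha_k\beta_k,
\end{equation}
and put $\gamma_k=0$ for $k>d/2$.
Then $\gamma_1\geq\gamma_2\geq\dots\geq0$.

\begin{lemma}\label{lem:product}
Let $H_0=A\otimes B$.
If the pairs $\{i_k,j_k\}$, $k\leq d/2$, are disjoint and $|c_k|\leq\gamma_k$, then $\sum_kc_kJ_{i_kj_k}\in K$.
Moreover $\omega=\gamma_1$ and $\kappa=\sum_k\gamma_k$.
\end{lemma}

\begin{proof}
For $U=V\otimes W$ let $A'$ and $B'$ be the upper left $d\times d$ corners of $V^*AV$ and $W^*BW$, so that $(\Omega_U)_{ij}=\Im(A'_{ij}B'_{ij})$.
Choose $V$ such that $V^*AV$ has, for each $k\leq d/2$, a $2\times2$ block on the indices $2k-1,2k$ with eigenvalues $a_k,a_{d_1+1-k}$ and lower left entry $\alpha_k$, and is diagonal otherwise.
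Choose $W$ in the same way, with lower left entries $\iu\beta_k$.
Then $\Omega_U=\sum_k\gamma_kJ_{2k,2k-1}$.
Signed permutations and convexity give the first claim, and hence $\omega\geq\gamma_1$.
Taking for $x$ and $y$ the indicator vectors of the odd and of the even indices gives $\kappa\geq\sum_k\gamma_k$.

Now let $U$ be arbitrary.
The operator norm of $A-\frac12(a_1+a_{d_1})$ is $\alpha_1$, so $|A'_{21}|\leq\alpha_1$.
Likewise $|B'_{21}|\leq\beta_1$, and thus $\omega\leq\gamma_1$.
With $Z=\diag(z)$ unitary we have $\bra zU^*H_0U\ket z=\tr(Z^*A'ZB'^\top)$.
If $a'_k,b'_k$ are the ordered eigenvalues of $A',B'$, this trace lies between $\sum_ka'_kb'_{d+1-k}$ and $\sum_ka'_kb'_k$.
By Cauchy interlacing the length of this interval is
$$
\sum_{k\leq d/2}(a'_k-a'_{d+1-k})(b'_k-b'_{d+1-k})\leq4\sum_k\gamma_k.
$$
Lemma~\ref{lem:rates} gives $\kappa\leq\sum_k\gamma_k$.
\end{proof}

\begin{proposition}\label{prop:classes}
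The equality $\kappa=\omega$ holds in each of the following cases.
\begin{enumerate}[(a)]
\item $H_0=A\otimes B$ with $\gamma_2=0$, that is, with $d\leq3$ or $a_2=a_{d_1-1}$ or $b_2=b_{d_2-1}$. Here $\omega=\frac14(a_1-a_{d_1})(b_1-b_{d_2})$.
\item $H_0=\sum_{i,j=1}^3C_{ij}P_i\otimes P_j$, where $C$ is real and the Pauli matrices $P_i$ act on the first two levels of each qudit and are extended by zero. Here $\omega$ is the sum of the two largest singular values of $C$.
\item $d_1=d_2=3$ and $H_0$ is the swap operator. Here $\omega=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Case (a) is Lemma~\ref{lem:product}.
In the other two cases we use Lemma~\ref{lem:rates}, noting that the coefficient matrix $M$ of $U\ket z$ has operator norm $1$.

In case (b), local unitaries on the two levels multiply $C$ from both sides by arbitrary rotations.
We may therefore assume $C=\diag(c_1,c_2,c_3)$ with $c_1\geq c_2\geq|c_3|$.
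Then $\bra{21}H_0\ket{12}=c_1+c_2$, so $\omega\geq c_1+c_2$.
The extreme eigenvalues of $H_0$ are $\lambda_+=c_1+c_2-c_3\geq0$ and $\lambda_-=-c_1-c_2-c_3\leq0$.
The upper left $2\times2$ corner of $M$ has squared Frobenius norm at most $2$.
Hence $\bra zU^*H_0U\ket z\in[2\lambda_-,2\lambda_+]$ and $\kappa\leq c_1+c_2$.

In case (c) we have $\bra{21}H_0\ket{12}=1$, so $\omega\geq1$.
The skew-symmetric part $M_-=\frac12(M-M^\top)$ is a contraction of rank at most two.
Hence $\bra zU^*H_0U\ket z=3-2\tr(M_-^*M_-)\in[-1,3]$, a bound known from~\cite{MW}, and $\kappa\leq1$.
\end{proof}

\begin{remark}
Already for qutrits, $K$ can be larger than the octahedron $|\Omega_{21}|+|\Omega_{31}|+|\Omega_{32}|\leq\omega$ of~\cite[Sec.~4.1]{MVD}.
For $A=B=\diag(2,0,0)$ we have $\omega=1$.
The choice $A'_{jk}=\frac23$, $B'_{jk}=\frac23e^{2\pi\iu(j-k)/3}$ makes the sum equal to $2/\sqrt3$.
Theorem~\ref{thm:main} shows that these additional controls do not shorten any preparation from a product state.
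\end{remark}

\subsection{Solving the reduced problem}\label{sec:solve}

Let $\mc P\supset\mc W$ be the set of non-negative unit vectors with $\sigma_1>0$.
We use $(\sigma_2,\dots,\sigma_d)$ as coordinates on $\mc P$. They range over a convex set.
For $\sigma\in\mc P$ and $s\geq0$ put
$$
\hat\sigma=\max_{j\geq2}\sigma_j,\qquad
N_\sigma(s)=\#\{j\geq2:\sigma_j>s\},\qquad
X_\sigma(s)=\Big(1-\sum_{j\geq2}\min(s,\sigma_j)^2\Big)^{1/2}.
$$
On $[0,\hat\sigma]$ the Lipschitz function $X_\sigma$ decreases from $1$ to $\sigma_1$, and $X_\sigma'=-sN_\sigma/X_\sigma$ except at finitely many points.
Define
\begin{equation}\label{eq:theta}
\Theta(\sigma)=\sum_{j\geq2}\int_0^{\sigma_j}\frac{ds}{X_\sigma(s)}=\int_0^{\hat\sigma}\frac{N_\sigma(s)}{X_\sigma(s)}\,ds.
\end{equation}
For $\tau\in\mc W$ and $\tau_{k+2}<s<\tau_{k+1}$ we have $N_\tau=k$ and $X_\tau^2=R_{k+1}^2-ks^2$.
Thus~\eqref{eq:theta} agrees with~\eqref{eq:closed}.

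The candidate solution raises all small singular values together at the expense of the first one, and stops raising each of them when it reaches its target value.

\begin{lemma}\label{lem:path}
Let $\tau\in\mc P$. The path
$$
\rho(s)=\big(X_\tau(s),\min(s,\tau_2),\dots,\min(s,\tau_d)\big),\qquad0\leq s\leq\hat\tau,
$$
leads from $e_1$ to $\tau$.
When parametrized by the time $t=\Theta(\rho(s))/\omega$ it solves~\eqref{eq:R}, and so does its time reversal.
\end{lemma}

\begin{proof}
By~\eqref{eq:theta} we have $\Theta(\rho(s))=\int_0^sN_\tau/X_\tau$, so $\dot s=\omega X_\tau/N_\tau$.
Call $j\geq2$ active if $\tau_j>s$.
While exactly $k$ indices are active, they satisfy $\rho_j=s$ and $\dot\rho_j=\omega\rho_1/k$.
Moreover $\dot\rho_1=X_\tau'\dot s=-\omega s$, and the other entries are constant.
Hence $\dot\rho=\Omega\rho$ with
\begin{equation}\label{eq:control}
\Omega=\frac\omega k\sum_{j\text{ active}}J_{j1}.
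\end{equation}
By Lemma~\ref{lem:rates} and convexity, $\pm\Omega\in K$.
\end{proof}

For the lower bound we show that $\Theta$ cannot change quickly along any solution.

\begin{lemma}\label{lem:gradient}
The function $\Theta$ is continuously differentiable on $\mc P$.
If $j\geq2$ and $\sigma_j>0$, then $p_j=\partial\Theta/\partial\sigma_j$ is given by
\begin{equation}\label{eq:p}
p_j=\frac{\sigma_j}{\sigma_1\hat\sigma}+\sigma_j\int_{\sigma_j}^{\hat\sigma}\frac{ds}{s^2X_\sigma(s)}.
\end{equation}
\end{lemma}

\begin{proof}
The function $1/X_\sigma(s)$ is locally Lipschitz in $(s,\sigma)$.
Its derivative with respect to $\sigma_j$ is $\sigma_j/X_\sigma(s)^3$ for $s>\sigma_j$ and zero for $s<\sigma_j$.
Dominated convergence applied to the sum in~\eqref{eq:theta} gives
$$
p_j=\frac1{X_\sigma(\sigma_j)}+\sigma_j\int_{\sigma_j}^{\hat\sigma}\frac{N_\sigma(s)}{X_\sigma(s)^3}\,ds,
$$
which is continuous on all of $\mc P$.
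The integrand equals $s^{-1}(1/X_\sigma)'(s)$.
Integrating by parts and using $X_\sigma(\hat\sigma)=\sigma_1$ yields~\eqref{eq:p}.
\end{proof}

\begin{proposition}\label{prop:speed}
Let $\sigma\in\mc W$ and $p=(0,p_2,\dots,p_d)$.
Then $|p^\top\Omega\sigma|\leq\kappa$ for all $\Omega\in K$.
\end{proposition}

\begin{proof}
By continuity we may assume $\sigma_d>0$. Note that $\hat\sigma=\sigma_2$. Put
$$
x=\sigma/\sigma_1-\sigma_2\,p,\qquad y=\sigma_1p.
$$
Since $\Omega$ is skew-symmetric, $y^\top\Omega x=p^\top\Omega\sigma$.
The constraint defining $\kappa$ is invariant under $y\mapsto-y$, so it suffices to show $x_j^2+y_j^2\leq1$ for all $j$.
Clearly $(x_1,y_1)=(1,0)$.
For $j\geq2$, equation~\eqref{eq:p} gives
$$
x_j=-q,\qquad y_j=\frac{\sigma_j+\sigma_1q}{\sigma_2},\qquad\text{where}\quad
q=\sigma_2\sigma_j\int_{\sigma_j}^{\sigma_2}\frac{ds}{s^2X_\sigma(s)}\geq0.
$$
Write $\sigma_1=R\cos\chi$, $\sigma_2=R\sin\chi$ and $\sigma_j=R\sin\theta$ with $0<\theta\leq\chi\leq\pi/4$.
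For $s\leq\sigma_2$,
$$
X_\sigma(s)^2=\sigma_1^2+\sum_{i\geq2}\max(\sigma_i^2-s^2,0)\geq R^2-s^2.
$$
Consequently
$$
q\leq\sigma_2\sigma_j\int_{\sigma_j}^{\sigma_2}\frac{ds}{s^2\sqrt{R^2-s^2}}
=\sin\chi\sin\theta\,(\cot\theta-\cot\chi)=\sin(\chi-\theta),
$$
and therefore
$$
0\leq y_j\leq\frac{\sin\theta+\cos\chi\sin(\chi-\theta)}{\sin\chi}=\cos(\chi-\theta).
$$
Hence $x_j^2+y_j^2\leq1$.
\end{proof}

\begin{theorem}\label{thm:main}
For all $d_1,d_2\geq2$, every entangling coupling $H_0$ and every $\tau\in\mc W$,
$$
\frac{\Theta(\tau)}\kappa\leq T(\tau)\leq\frac{\Theta(\tau)}\omega,
$$
and the same bounds hold for the disentangling time $T(\tau,e_1)$.
If $\kappa=\omega$, in particular in all cases of Proposition~\ref{prop:classes}, then the solution of Lemma~\ref{lem:path} is time-optimal, $T(\tau)=\Theta(\tau)/\omega$, and
$$
T(\tau^\star)=\frac{\sqrt{d-1}}\omega\arccos\frac1{\sqrt d}.
$$
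\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:path}.
For the lower bounds it suffices, by Lemma~\ref{lem:fold}, to consider solutions in $\mc W$.
Along such a solution $\Theta$ is absolutely continuous, and at almost every time its derivative is $p^\top\Omega\sigma$ for some $\Omega\in K$.
Now use Proposition~\ref{prop:speed} and $\Theta(e_1)=0$.
For $\tau^\star$ only the term $k=d-1$ of~\eqref{eq:closed} is non-zero.
\end{proof}

For $d=3$ the two terms of~\eqref{eq:closed} are the durations $T_1$ and $T_2$ of~\cite[Sec.~4.2]{MVD}.
That solution is thus optimal for every product coupling between a qutrit and a system of dimension at least three.
For $d_1=d_2=2$, case (b) gives back the two-qubit result of~\cite{DVCLP} and~\cite[Sec.~3.1]{MVD}.

\subsection{Lifting the solution}

The solution of Lemma~\ref{lem:path} runs through states with repeated singular values, where the compensating Hamiltonians of~\cite[Sec.~4.3]{MVD} may diverge.
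An explicit approximate lift is obtained instead by the standard averaging technique of Hamiltonian simulation, see~\cite[Sec.~II]{CLV}.

Choose $U$ with $(\Omega_U)_{21}=\omega$ and put $H=U^*H_0U$.
By Lemma~\ref{lem:rates} we have $\bra{22}H\ket{11}=\iu\omega$.
Average the conjugates of $H$ by all $D\otimes D'$, where $D,D'$ are diagonal sign matrices with $D_{11}D'_{11}=D_{22}D'_{22}$.
The entry $\bra{ab}H\ket{jj}$ is preserved if $a=b=j$ or $\{a,j\}=\{b,j\}=\{1,2\}$, and is averaged to zero otherwise.
Now subtract the local Hamiltonian $\sum_{j\leq d}\bra{jj}H\ket{jj}\,\ket j\!\bra j$ on the first party.
The result $\bar H$ satisfies
$$
-\iu\bar H\ket z=\omega\ket{J_{21}z}\qquad\text{for all }z\in\C^d.
$$
A further average over transpositions $(2\,j)$, applied to both parties, gives the same identity for the generator~\eqref{eq:control}.
Each of the at most $d-1$ stages is thus generated by a convex combination of local conjugates of $H_0$ plus a local term.
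The Lie--Trotter formula with $n$ cycles per stage turns this into a sequence of instantaneous local pulses and free evolutions.
Its total duration is exactly $\Theta(\tau)/\omega$ and its final error is $O(1/n)$.

\subsection{Qutrits with an arbitrary initial state}

For $d=3$ the same method applies to the transfer from any state to a maximally entangled one.

\begin{proposition}\label{prop:qutrit}
Let $d=3$ and $\kappa=\omega$. Then for every $\sigma\in\mc W$,
$$
\omega\,T(\sigma,\tau^\star)=\frac\pi4-\arctan\frac{\sigma_3}{\sigma_1}+\bigg|\int_{\sigma_2}^{1/\sqrt3}\frac{\sqrt{1-2s^2}}{1-s^2}\,ds\bigg|.
$$
\end{proposition}

\begin{proof}
On $\mc W$ put $\phi=\arctan(\sigma_3/\sigma_1)$, $g=\int_0^{\sigma_2}\sqrt{1-2s^2}\,(1-s^2)^{-1}ds$ and $r^2=1-\sigma_2^2$.
The derivative of $\phi\pm g$ along a path in $\mc W$ is $p^\top\dot\sigma$, where now
$$
p=r^{-2}\Big(-\sigma_3,\ \pm\sqrt{1-2\sigma_2^2},\ \sigma_1\Big).
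$$
The vectors $x=\sigma/r$ and $y=rp$ satisfy $x_j^2+y_j^2=1$ for $j=1,2,3$.
Hence $|\dot\phi|+|\dot g|\leq\kappa=\omega$ along every solution in $\mc W$, which proves the lower bound.

To attain it, apply $\omega J_{31}$ until $\sigma_3=\sigma_2$ or $\sigma_1=\sigma_2$.
During this stage $\dot\phi=\omega$ and $\dot g=0$.
Then apply $\frac\omega2(J_{21}+J_{31})$ in the first case and $\frac\omega2(J_{31}+J_{32})$ in the second, until $\tau^\star$ is reached.
In both cases $\sigma_2$ is monotone, $\dot\phi=\omega/(2r^2)$ and $|\dot g|=\omega(1-2\sigma_2^2)/(2r^2)$.
These two rates add up to $\omega$.
\end{proof}

\section{Optimal Control with General Product Couplings}\label{sec:product}

Throughout this section $H_0=A\otimes B$, with $\gamma_k$ as in~\eqref{eq:gamma} and $\omega=\gamma_1>0$.

\subsection{Necessity of the spectral condition}

If $\gamma_2>0$, two disjoint planes can be rotated at once, and the solution of Lemma~\ref{lem:path} can be shortened wherever three indices are active.

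\begin{theorem}\label{thm:strict}
Let $H_0=A\otimes B$ be entangling, let $d\geq4$, and let $\tau\in\mc W$ satisfy $\tau_4>0$.
Then $T(\tau)=\Theta(\tau)/\gamma_1$ if $\gamma_2=0$, and $T(\tau)<\Theta(\tau)/\gamma_1$ if $\gamma_2>0$.
\end{theorem}

\begin{proof}
The first case is Theorem~\ref{thm:main}, so let $\gamma_2>0$.
Fix $0<s_0<\tau_4$ and let $\rho=\rho(s_0)$ be the corresponding point on the path of Lemma~\ref{lem:path}.
Then $\rho_2=\rho_3=\rho_4=\hat\rho=s_0$.
Put $\Omega=\gamma_1J_{12}+\gamma_2J_{34}$ and $\sigma(t)=e^{t\Omega}\rho$.
We have $\pm\Omega\in K$ by Lemma~\ref{lem:product}, and $\sigma(t)\in\mc P$ for small $t\geq0$.

For $j=2,3,4$ we have $\hat\sigma-\sigma_j=O(t)$, so~\eqref{eq:p} gives
$$
p_j-\frac1{\sigma_1}=\sigma_j\int_{\sigma_j}^{\hat\sigma}\Big(\frac1{X_\sigma(s)}-\frac1{X_\sigma(\hat\sigma)}\Big)\frac{ds}{s^2}=O(t^2).
$$
Since $\sigma_3-\sigma_4=2s_0\sin(\gamma_2t)$, it follows that
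$$
\frac{d}{dt}\Theta(\sigma(t))=-\gamma_1\sigma_1p_2+\gamma_2(\sigma_4p_3-\sigma_3p_4)
=-\gamma_1-\frac{2\gamma_2^2s_0}{\rho_1}\,t+O(t^2).
$$
Thus $\Theta(\sigma(t))+\gamma_1t<\Theta(\rho)$ for some small $t>0$.
Go from $e_1$ to $\sigma(t)$ in time $\Theta(\sigma(t))/\gamma_1$ by Lemma~\ref{lem:path}.
Then go to $\rho$ in time $t$ using $-\Omega$, and follow the original path to $\tau$ in time $(\Theta(\tau)-\Theta(\rho))/\gamma_1$.
The total is less than $\Theta(\tau)/\gamma_1$.
\end{proof}

\subsection{A speed limit for the sum of the singular values}

Let $E:[0,d]\to\R$ be the piecewise linear interpolation of the values $E(m)=\gamma_1^2+\dots+\gamma_m^2$ for $m=0,\dots,d$.
It is non-decreasing and concave, so $E(x)/x$ is non-increasing.
Let $\one_m=e_1+\dots+e_m$ and $\one=\one_d$.

\begin{proposition}\label{prop:l1}
For all $\sigma\in\mc W$ and $\Omega\in K$,
$$
\one^\top\Omega\sigma\leq\sum_k\gamma_k\sigma_k\leq\sqrt{2E(\|\sigma\|_1^2)}.
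$$
\end{proposition}

\begin{proof}
The vector $\sigma$ is a non-negative combination of the $\one_m$.
For the first inequality it therefore suffices to show $\one^\top\Omega_U\one_m\leq\gamma_1+\dots+\gamma_m$.
Let $A',B'$ be as in the proof of Lemma~\ref{lem:product}.
Let $\lambda_l$ and $\mu_l$, for $l\leq q=\min(m,d-m)$, be the ordered singular values of their lower left $(d-m)\times m$ blocks.
By skew-symmetry and von Neumann's trace inequality,
$$
\one^\top\Omega_U\one_m=\Im\sum_{i>m\geq j}A'_{ij}B'_{ij}\leq\sum_{l\leq q}\lambda_l\mu_l.
$$
Next, $\sum_{l\leq k}\lambda_l\leq\sum_{l\leq k}\alpha_l$ for all $k\leq q$.
This is an inequality of Massey, Stojanoff and Z\'arate~\cite{MSZ}, and we recall a proof.
Let $v_l,w_l$ be the pairs of singular vectors of the block, extended by zero to $\C^{d_1}$.
The vectors $(v_l\pm w_l)/\sqrt2$ are orthonormal, and the expectations of $V^*AV$ in the two vectors with index $l$ differ by $2\lambda_l$.
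Ky Fan's principle bounds the sum of the first $k$ differences by $\sum_{l\leq k}(a_l-a_{d_1+1-l})$, as claimed.
The same holds for $\mu_l$ and $\beta_l$.
Summing by parts twice gives $\sum_{l\leq q}\lambda_l\mu_l\leq\sum_{l\leq q}\alpha_l\mu_l\leq\sum_{l\leq q}\gamma_l$.

For the second inequality let $n=\|\sigma\|_1$ and $m=\lceil n^2\rceil$.
By the Cauchy--Schwarz inequality,
$$
\sum_k\gamma_k\sigma_k\leq\gamma_mn+\sum_{k<m}(\gamma_k-\gamma_m)\sigma_k
\leq\gamma_mn+\Big(\sum_{k<m}(\gamma_k^2-\gamma_m^2)\Big)^{1/2}.
$$
The squares of the last two terms add up to $E(n^2)$.
\end{proof}

\subsection{Attaining the speed limit up to a constant}

Proposition~\ref{prop:l1} suggests keeping the amplitude which has not yet been distributed in a profile proportional to $(\gamma_k)$.
Accordingly we put
$$
u_m=\frac{(\gamma_1,\dots,\gamma_m,0,\dots,0)}{\sqrt{E(m)}},\qquad t_m=\sqrt{\frac m{E(m)}}.
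$$
Note that $u_1=e_1$ and that $t_m$ is non-decreasing.

\begin{lemma}\label{lem:transfer}
Let $1\leq m<d$, let $v\neq0$ be a non-negative vector supported on $\{m+1,\dots,d\}$, and put $\ell=\max(\|v\|_1,m\|v\|_\infty)$.
Let $r\geq0$, let $\eta$ be orthogonal to $u_m$ and $v$, and suppose that $ru_m+v+\eta$ is a unit vector.
Then~\eqref{eq:R} steers
$$
\big(r^2+\|v\|_2^2\big)^{1/2}u_m+\eta\quad\text{to}\quad ru_m+v+\eta
$$
in time $\vartheta\ell/(\|v\|_2\sqrt{E(m)})$, where $\vartheta=\arg(r+\iu\|v\|_2)$.
The reverse transfer takes the same time.
\end{lemma}

\begin{proof}
Consider
$$
\Omega=\frac{\sqrt{E(m)}}\ell\,(vu_m^\top-u_mv^\top)=\sum_{k\leq m<j}\frac{v_j}\ell\,\gamma_kJ_{jk}.
$$
The $m\times(d-m)$ matrix with $(k,j)$ entry $v_j/\ell$ is non-negative, and its row and column sums are at most $1$.
By the substochastic form of Birkhoff's theorem it is a convex combination of $0$--$1$ matrices with at most one $1$ in each row and column.
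Lemma~\ref{lem:product} now gives $\pm\Omega\in K$.
The matrix $\Omega$ rotates $u_m$ towards $v$ with angular velocity $\|v\|_2\sqrt{E(m)}/\ell$, and $\Omega\eta=0$.
\end{proof}

\begin{proposition}\label{prop:dyadic}
Let $\tau\in\mc W$ and $M=2^h\leq d$ with $h\geq0$ an integer.
Then both $T(\tau)$ and $T(\tau,e_1)$ are at most
$$
3\sum_{i=0}^{h-1}t_{2^i}+\frac\pi2\,\frac{\|\tau\|_1-\tau_1}{\sqrt{E(M)}}.
$$
\end{proposition}

\begin{proof}
We begin with a special case of Lemma~\ref{lem:transfer}.
Let $\xi$ be non-negative and non-increasing, let $v$ be its restriction to $\{m+1,\dots,2m\}$, and let $r$ be the Euclidean norm of its first $m$ entries.
Then $\ell\leq m\xi_{m+1}\leq\sqrt m\,r$ and $\vartheta\leq\|v\|_2/r$, so the transfer takes time at most $t_m$.
Here and below, transfers with $v=0$ are omitted.

Let $\tau^{>m}$ be the restriction of $\tau$ to the indices larger than $m$. We proceed in three steps.
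\begin{enumerate}[1.]
\item Go from $u_1$ to $u_2,u_4,\dots,u_M$.
By the special case with $\xi=u_{2m}$, the transfer from $u_m$ to $u_{2m}$ takes time at most $t_m$.
\item Go from $u_M$ to $R_Mu_M+\tau^{>M}$, using $v=\tau^{>M}$.
Here $\vartheta=\arcsin\|v\|_2\leq\frac\pi2\|v\|_2$.
Also $\ell\leq\|\tau\|_1-\tau_1$, because $M\tau_{M+1}\leq\tau_2+\dots+\tau_{M+1}$.
\item For $m=M/2,M/4,\dots,1$ perform the two transfers
$$
R_{2m}u_{2m}+\tau^{>2m}\ \longrightarrow\ R_{2m}u_m+\tau^{>2m}\ \longrightarrow\ R_mu_m+\tau^{>m}.
$$
The first is the reverse of the special case with $\xi=R_{2m}u_{2m}$, and the second is the special case with $\xi=\tau$.
Both have $\eta=\tau^{>2m}$, and together they take time at most $2t_m$.
\end{enumerate}
The final state is $R_1u_1+\tau^{>1}=\tau$, and every transfer can be reversed.
\end{proof}

\begin{theorem}\label{thm:order}
Let $d_1,d_2\geq2$, let $H_0=A\otimes B$ be entangling, and put
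$$
I(n)=\int_1^n\frac{ds}{\sqrt{E(s^2)}},\qquad1\leq n\leq\sqrt d.
$$
Then for every $\tau\in\mc W$,
$$
\tfrac1{\sqrt2}\,I(\|\tau\|_1)\leq T(\tau)\leq14\,I(\|\tau\|_1).
$$
The control time $\sup_{\sigma,\tau\in\mc W}T(\sigma,\tau)$ lies between $I(\sqrt d)/\sqrt2$ and $28\,I(\sqrt d)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:l1}, $\frac d{dt}I(\|\sigma\|_1)\leq\sqrt2$ along every solution in $\mc W$.
This gives the lower bound.

For the upper bound let $n=\|\tau\|_1$, and apply Proposition~\ref{prop:dyadic} with the power of two satisfying $M\leq n^2<2M$.
For $s^2\geq m$ we have $E(s^2)\leq s^2E(m)/m$.
Hence $I(\sqrt{2m})-I(\sqrt m)\geq\frac12t_m\ln2$ whenever $2m\leq d$, and so
$$
3\sum_{i<h}t_{2^i}\leq\frac6{\ln2}\,I(n).
$$
Next, $1=\sum_j\tau_j^2\leq\tau_1n$ gives $n-\tau_1\leq n-1/n\leq2(n-1)$.
Moreover $E(n^2)\leq2E(M)$ gives $I(n)\geq(n-1)/\sqrt{2E(M)}$.
The second term in Proposition~\ref{prop:dyadic} is therefore at most $\pi\sqrt2\,I(n)$, and $6/\ln2+\pi\sqrt2<14$.
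The same bound holds for $T(\tau,e_1)$.
The statement on the control time follows from $T(\sigma,\tau)\leq T(\sigma,e_1)+T(\tau)$ and $\|\tau^\star\|_1=\sqrt d$.
\end{proof}

We conclude with two opposite regimes.
The first is the literal extension of the hypothesis of~\cite{MVD} to higher dimension.
The second includes all product couplings with a factor of rank at most $r$.

\begin{corollary}
Let $H_0=A\otimes B$ be entangling.
\begin{enumerate}[(a)]
\item If $d_1=d_2$ and both factors have equidistant eigenvalues, then for all $\tau\in\mc W$,
$$
\ln\|\tau\|_1\leq\gamma_1T(\tau)\leq63\ln\|\tau\|_1.
$$
\item If $\gamma_{r+1}=0$ for some $1\leq r\leq d/2$, then
$$
\sqrt d\,\arcsin\big(1-\sqrt{r/d}\big)\leq\|\gamma\|_2\,T(\tau^\star)\leq\tfrac\pi2\sqrt d+3\sqrt{2r}\log_2(2r).
$$
In particular $T(\tau^\star)=(\frac\pi2+o(1))\sqrt d/\|\gamma\|_2$ as $r\log^2(2r)/d\to0$.
\end{enumerate}
\end{corollary}

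\begin{proof}
(a) The lower bound, which also follows from~\cite{Kim}, holds because $\sum_k\gamma_k\sigma_k\leq\gamma_1\|\sigma\|_1$ in Proposition~\ref{prop:l1}.
For $k\leq d/2$ we have $\gamma_k=\gamma_1\big(1-\frac{2(k-1)}{d-1}\big)^2$.
Comparison with an integral gives $E(d)\geq\gamma_1^2(d-1)/10\geq\gamma_1^2d/20$.
By concavity $E(x)\geq\gamma_1^2x/20$ on $[0,d]$, so $\gamma_1I(n)\leq\sqrt{20}\ln n$.
Finally $14\sqrt{20}<63$.

(b) For the upper bound apply Proposition~\ref{prop:dyadic} with $r\leq M<2r$, using $E(M)=\|\gamma\|_2^2$ and $t_{2^i}\leq t_M$.
For the lower bound consider a solution in $\mc W$ from $e_1$ to $\tau^\star$, and put
$$
Q^2=\sigma_1^2+\dots+\sigma_r^2,\qquad\nu=\max(\|\sigma\|_1-\sqrt r,0)/\sqrt d.
$$
From $\|\sigma\|_1\leq\sqrt r+\sqrt{d(1-Q^2)}$ we get $Q\leq\sqrt{1-\nu^2}$.
Proposition~\ref{prop:l1} then yields $\sqrt d\,\dot\nu\leq\|\gamma\|_2Q\leq\|\gamma\|_2\sqrt{1-\nu^2}$ almost everywhere.
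Since $\nu$ goes from $0$ to $1-\sqrt{r/d}$, integration gives the claim.
\end{proof}

\end{document}
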